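# An Exponential Lower Bound for Restricted Isometry in Magnetic Resonance Fingerprinting with Partial Volumes and Gaussian Flip Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed sensing analysis of Magnetic Resonance Fingerprinting by Davies, Puy, Vandergheynst and Wiaux assigns one tissue to each voxel and leaves mixtures open. We show that restricted isometry for mixtures has an exponential cost under their excitation: a constant repetition time and independent Gaussian flip angles of fixed variance $\sigma^2\le1$. Suppose that each of $N$ voxels contains $K$ tissues, with $K$ large, and that each frame supplies $N/p$ orthonormal measurements, with $p\ge5$. For any sequence length $K\le L\le pe^{cK}$, with high probability no choice of measurements is a restricted isometry. For large $p$, this remains true when the initial transient is discarded. On resonance and for $K,p\gtrsim\sigma^{-2}$, the necessary and sufficient ratio $L/p$ is $\exp\Theta(\sigma^2K)$, up to powers of $K/\sigma$ and a factor $\log p$. A deterministic sequence achieves restricted isometry with $L=O(pK^3)$, while separating every pair of $K$-tissue mixtures that any flip angle sequence separates.

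## 1. Introduction

Magnetic Resonance Fingerprinting (MRF) [1] estimates tissue parameters from a rapid series of heavily undersampled images. Davies, Puy, Vandergheynst and Wiaux [2] placed it on a compressed sensing footing. They showed that random echo-planar imaging (EPI) has the restricted isometry property (RIP) when differences of Bloch responses are sufficiently *flat*, meaning spread out in time. To obtain flatness in their experiments they used independent Gaussian flip angles. Among their closing questions are whether the framework extends to voxels containing several tissues, and whether random excitation is the right choice.

This paper treats the two questions together. A mixture of $K$ tissues has at most $4K$ parameters, so one might expect a sequence length polynomial in $K$ to suffice. We prove that, for Gaussian flip angles of fixed variance and undersampling by at least five, the RIP fails with high probability from length $K$ up to a length exponential in $K$, once $K$ is large. The obstruction lies in the Bloch dynamics, and it applies even to sampling patterns designed after the flip angles are known. On resonance, and for large undersampling factors, we determine the order of the exponent. We also show that a classical deterministic acquisition avoids the exponential cost.

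The closest work on mixtures is that of Tang et al. [3]. They develop a multicompartment reconstruction algorithm and observe that the dictionary is too coherent for standard sparse recovery theory. The difficulty of separating exponentials is also well understood; see [4] for lower bounds. These difficulties concern the map from parameters to signals, and they are present at full sampling. Ours concerns the loss caused by undersampling those signals. RIP theory for flat transforms has been sharpened considerably since [2], recently in [5], but it takes flatness as a hypothesis. Numerical optimization [6] and perturbative error analysis [7] have called the value of randomness in MRF into question. We know of no earlier lower bound on the sequence length for the RIP that is superpolynomial in the number of tissues.

Several of our tools are classical. The polynomial description of a pulse train is in the spirit of the Shinnar–Le Roux transform [8], and we isolate its coefficients by rational approximation in the Hardy space [9]. The heavy tails that we exploit, and the martingale that detects them, come from Kesten's work on products of random matrices [10].

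Section 2 sets out the acquisition model, §3 states the results, and §4 lists open questions. The proofs are in the appendices.

## 2. Magnetic Resonance Fingerprinting with Partial Volumes

### 2.1. Pulse excitation and the Bloch response

We use the balanced sequence of [2, Appendix A] with a fixed repetition time TR. For a tissue $\theta=(T_1,T_2,\delta f)$ put
$$x=e^{-\mathrm{TR}/T_1},\qquad y=e^{-\mathrm{TR}/T_2},\qquad z^{1/2}=\sqrt y\,e^{\mathrm i\pi\,\delta f\,\mathrm{TR}} .$$
Let $G$ be the map on $\mathbb R^3$ that multiplies $m^{(1)}+\mathrm im^{(2)}$ by $z$ and $m^{(3)}$ by $x$. Let $R(\alpha)$ be rotation by $\alpha$ about $e_1$. Starting from $m_0=-e_3$, the magnetization and its readout are
$$m_l=R(\alpha_l)\big(Gm_{l-1}+(1-x)e_3\big),\qquad B_l(\theta)=z^{1/2}\big(m_l^{(1)}+\mathrm im_l^{(2)}\big).\tag{1}$$
*Gaussian excitation* means that the $\alpha_l$ are independent $\mathcal N(0,\sigma^2)$, with $0<\sigma\le1$ in radians.

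We record the frames $l_0<l\le l_0+L$ and write $B(\theta)\in\mathbb C^L$ for the recorded response. The first $l_0$ pulses are dummy pulses. In [2], $l_0=0$.

Tissues range over a compact set $\mathcal M\subset(0,\infty)^2\times\mathbb R$, so $x,y\le r$ for some $r<1$. Throughout, we assume that $\mathcal M$ contains $(T_1,T_2,0)$ for a nonempty open set of pairs with $T_2<T_1$. We say that $\mathcal M$ is *on resonance* if all its members have $\delta f=0$.

### 2.2. The mixture model

A voxel with at most $K$ tissues has a response in
$$\mathcal C_K=\Big\{\sum_{j=1}^K\rho_jB(\theta_j):\rho_j\ge0,\ \theta_j\in\mathcal M\Big\}.$$
The elements of $\mathcal C_K-\mathcal C_K$ are called *chords*. For a finitely supported real signed measure $\mu$ on $\mathcal M$, write $B\mu=\int B\,d\mu$. Every chord has this form with at most $2K$ atoms. Conversely, $B\mu$ is a chord whenever $\mu$ has at most $K$ atoms.

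### 2.3. Sampling $k$-space

An image sequence is a matrix $X\in\mathbb C^{N\times L}$, with the Frobenius norm. A *sampling operator with factor* $p=N/M$ acts by $h(X)_{:,l}=H_lX_{:,l}$, where each $H_l\in\mathbb C^{M\times N}$ has orthonormal rows. This includes every Cartesian pattern with $M$ samples per frame, whether of uniform or variable density.

For EPI we assume that the integer $p$ divides $\sqrt N$. Then $H_l$ consists of the rows of the unitary two-dimensional DFT with $k_y\equiv\zeta_l\pmod p$. In *random EPI* the shifts $\zeta_l$ are uniform, and independent of each other and of the excitation.

**Definition 1.** Let $\kappa_-(h)$ and $\kappa_+(h)$ be the infimum and supremum of $p\|h(X)\|^2/\|X\|^2$ over nonzero $X$ whose rows are chords. The operator has the *RIP with constant* $\delta$ if $1-\delta\le\kappa_-(h)\le\kappa_+(h)\le1+\delta$.

For $K=1$ this is the property on which the recovery guarantee in [2] rests.

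## 3. Compressed Quantitative Imaging of Mixtures

### 3.1. Sequence length under Gaussian excitation

Our first result identifies $\sigma^2K$ as the quantity that governs the sequence length.

**Theorem 1 (order of the exponent).** *Consider Gaussian excitation with $l_0=0$, and let $\delta,\eta\in(0,1)$. There are $c,C>0$ depending only on $\mathcal M$, and $C_1$ depending only on $\mathcal M,\delta,\eta$, such that the following hold.*

*(a) If $K,p\ge C_1\sigma^{-2}$ and*
$$L\le C_1^{-1}\sigma^2\,p\,e^{c\sigma^2K},$$
*then with probability at least $1-\eta$, every sampling operator with factor $p$ has $\kappa_+(h)\ge2$.*

*(b) If $\mathcal M$ is on resonance and*
$$L\ge C_1(K/\sigma)^Ce^{C\sigma^2K}\,p\log(2p),$$
*then with probability at least $1-\eta$, random EPI has the RIP with constant $\delta$.*

Part (a) comes from a chord that isolates the magnetization present at the initial inversion. Random pulses destroy this component at a rate of order $\sigma^2$, so the chord is concentrated near the start of the sequence. The flatness hypothesis of [2] therefore fails for mixtures at these lengths.

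### 3.2. Loss of stability

Theorem 1(a) concerns only the upper inequality, requires $p$ to be large, and uses the initial transient. The next theorem shows that the lower inequality fails too, and that either of the other two restrictions can be removed.

**Theorem 2 (instability of every sampling pattern).** *Fix $\sigma\in(0,1]$ and $\epsilon,\eta\in(0,1)$. There are $c_2,K_0,p_0>0$, depending only on $\mathcal M,\sigma,\epsilon,\eta$, with the following property. Suppose that $K\ge K_0$, that*
$$K\le L\le p\,e^{c_2K},$$
*and that either*

*(i) $p\ge p_0$ and $l_0\ge0$ is arbitrary, or*

*(ii) $p\ge5$ and $l_0=0$.*

*Then under Gaussian excitation, with probability at least $1-\eta$, every sampling operator with factor $p$ has $\kappa_-(h)\le\epsilon$.*

The mechanism in case (i) persists after the transient has died away. A chord can isolate the magnetization created $j$ pulses earlier, for any $j$ up to a fixed multiple of $K$. This signal is an entry of a product of random matrices, and nearly all of its energy can arrive in a few rare bursts.

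**Remark 1.** The lower bounds use one list of at most $K$ tissues, chosen independently of the flip angles and the sampling. They therefore apply even when the tissues are known and only their abundance maps are sought. In that linear model with white noise, Theorem 2 gives a direction in which undersampling retains at most a fraction $\epsilon/p$ of the Fisher information, although it retains a fraction $1/p$ of the data.

**Remark 2.** Averaging over a real orthonormal basis of images shows that $\kappa_-\le1\le\kappa_+$. Hence Theorem 2 gives $\kappa_+/\kappa_-\ge1/\epsilon$, which no rescaling of $h$ can repair. The assumption $L\ge K$ is natural, since shorter sequences cannot identify $K$ on-resonance abundances even at full sampling.

### 3.3. A deterministic excitation

The exponential cost can be avoided by a conventional segmented inversion recovery spin echo acquisition. Fix an integer $n$. For $0\le t_1,t_2\le n$, the *shot* $(t_1,t_2)$ consists of $4n$ frames, labelled $t=-n,\dots,3n-1$, with flip angles
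$$\pi\mathbf 1_{t=0}+\tfrac\pi2\mathbf 1_{t=t_1}+\pi\mathbf 1_{t=t_1+t_2}.$$
Play every shot $p$ times, holding the EPI shift at a different residue during each repetition. Record all frames, and put $D=3$. If $\mathcal M$ is on resonance, use only $t_2=0$ and put $D=2$.

**Theorem 3 (polynomial length).** *Let $\delta\in(0,1)$. There are $C_2,C_3$, depending only on $\mathcal M$ and $\delta$, such that for $n=\lceil C_2K\rceil$ this acquisition has length*
$$L=4n(n+1)^{D-1}p=O(pK^D)$$
*and has the RIP with constant $\delta$. Moreover, if $\widetilde B$ is the response (1) to any sequence of flip angles and $\mu$ has at most $2K$ atoms, then*
$$\sup_l|\widetilde B_l\mu|\le C_3K^{(D+1)/2}L^{-1/2}\|B\mu\|.\tag{2}$$

The RIP alone could be met by an uninformative excitation. Inequality (2) rules this out: the root mean square contrast between two mixtures is within a polynomial factor of the best peak contrast that any flip angles produce. Taking $\widetilde B=B$ also shows that the chords are flat, up to the same factor.

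## 4. Conclusions and open questions

With the Gaussian excitation of [2] held fixed, the RIP guarantee does not extend to $K$ tissues at a cost polynomial in $K$. A polynomial cost is achieved by the deterministic sequence of §3.3. On resonance it is also achieved by Gaussian excitation with $\sigma=K^{-1/2}$, by Theorem 1(b).

These results are asymptotic in $K$ and concern uniform guarantees. We have not optimized the constants, and we make no numerical claim about two or three tissues. The upper bounds address the sampling stage only. They give neither an efficient projection onto $\mathcal C_K$ nor a well conditioned inversion of the Bloch map.

### 4.1. Open questions

*Excitation sequences.* On resonance, counting unknowns shows that identifiability requires $L\gtrsim pK$, while Theorem 3 uses $O(pK^2)$ frames. Can the RIP and a polynomial bound such as (2) both hold with $L$ nearly linear in $pK$?

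*Subsampling $k$-space.* Does Theorem 2 hold for every $p>1$ and every number of dummy pulses? How does the exponent depend on $\sigma$ once the transient is discarded?

## Appendix A. Dynamics on resonance

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mathcal M$ and may change from line to line.

Choose compact intervals $I,J\subset(0,1)$ of positive length such that $\mathcal M$ contains every on-resonance tissue with $x\in I$ and $y=\beta x$, $\beta\in J$. For these tissues the magnetization stays in the plane of $e_2,e_3$. In that plane define
$$A_l=R(\alpha_l)\operatorname{diag}(\beta,1),\qquad v_l=A_l\cdots A_1e_3,\qquad u_l=\langle e_2,v_l\rangle,$$
with $v_0=e_3$, and
$$w_{l,j}=\begin{cases}\langle e_2,A_l\cdots A_{l-j}e_3\rangle,&0\le j<l,\\-u_l,&j\ge l.\end{cases}$$
Then $|w_{l,j}|\le1$. Iterating (1) and using $x^l=(1-x)\sum_{j\ge l}x^j$ gives
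$$B_l=\mathrm i\sqrt{\beta x}\,(1-x)\sum_{j\ge0}x^jw_{l,j}.\tag{3}$$

**Lemma 1.** *There is $a>0$, depending only on $\mathcal M$, with the following property. Fix $\beta\in J$ and distinct $x_1,\dots,x_k\in I$. For each integer $0\le j\le ak$ there is a real measure $\mu$ on the corresponding $k$ tissues such that, for all flip angles and all $l$,*
$$|B_l\mu-\mathrm iw_{l,j}|\le Ce^{-ak}.$$

*Proof.* Work in the Hardy space $H^2$ of the unit disc, and let
$$\mathfrak b(t)=\prod_{i=1}^k\frac{t-x_i}{1-x_it}=\sum_{s\ge0}\mathfrak b_st^s .$$
The functions $\mathfrak b(t)t^s$, $s\ge0$, form an orthonormal basis of the orthogonal complement of the kernels $(1-x_it)^{-1}$. Projecting $t^j$ onto the span of these kernels gives real numbers $\nu_i$ with
$$t^j-\sum_i\frac{\nu_i}{1-x_it}=\mathfrak b(t)\sum_{s=0}^j\mathfrak b_{j-s}t^s .$$
On $|t|=1/2$ we have $|\mathfrak b|\le\vartheta^k$, where $\vartheta=(1+2r)/(2+r)<1$. Thus $|\mathfrak b_s|\le2^s\vartheta^k$. On $|t|=1$ we have $|\mathfrak b'|\le k(1+r)/(1-r)$, so Parseval and Cauchy–Schwarz give $\sum_s|\mathfrak b_s|\le Ck$. Comparing coefficients,
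$$\sum_{s\ge0}\Big|\mathbf 1_{s=j}-\sum_i\nu_ix_i^s\Big|\le Ck2^j\vartheta^k\le Ce^{-ak}$$
if $a$ is small enough. Give the $i$th tissue the mass $\nu_i/(\sqrt{\beta x_i}(1-x_i))$ and apply (3). ∎

Put
$$q=\mathbb E\sin^2\alpha_1=\tfrac12(1-e^{-2\sigma^2}),\qquad\gamma=1-q\big(1-\max_{\beta\in J}\beta^2\big).$$
Note that $q<1/2$ and $\sigma^2/3\le q\le\sigma^2$.

**Lemma 2.** *For $\beta,\beta'\in J$,*
$$\langle v_{l+1}(\beta),v_{l+1}(\beta')\rangle=\langle v_l(\beta),v_l(\beta')\rangle-(1-\beta\beta')u_l(\beta)u_l(\beta').\tag{4}$$
*Under Gaussian excitation, for every fixed vector $v$,*
$$\mathbb E\|A_{t+j}\cdots A_tv\|^2\le\gamma^j\|v\|^2.\tag{5}$$

*Proof.* Identity (4) holds because rotations preserve inner products. In the same way, $V_j=A_{t+j}\cdots A_tv$ satisfies
$$\|V_{j+1}\|^2=\|V_j\|^2-(1-\beta^2)\langle e_2,V_j\rangle^2 .$$
Since $\mathbb E\sin\alpha\cos\alpha=0$ and $q<1/2$, averaging over the last rotation in $V_j$ gives $\mathbb E\langle e_2,V_j\rangle^2\ge q\,\mathbb E\|V_j\|^2$. Now (5) follows by induction. ∎

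Finally, the density of $\alpha_1$ modulo $\pi$ is continuous, strictly positive and at most $C/\sigma$. In particular,
$$\mathbb P\big(|\sin(\alpha_1+\omega)|\le t\big)\le Ct/\sigma\quad\text{for all }\omega\text{ and }t>0.\tag{6}$$

## Appendix B. Proofs of the lower bounds

We begin with two lemmas. The first turns concentration in time into instability.

**Lemma 3.** *Suppose that $g$ is a nonzero chord, that $\Lambda$ is a set of at most $p/4$ frames, and that $\sum_{l\notin\Lambda}|g_l|^2\le\epsilon\|g\|^2/2$. Then $\kappa_-(h)\le\epsilon$ for every sampling operator with factor $p$.*

*Proof.* The real vectors $f$ with $H_lf=0$ for all $l\in\Lambda$ form a space of dimension at least $N-2M|\Lambda|\ge N/2$. Over an orthonormal basis of this space, the average of $p\|H_lf\|^2$ is at most $pM/(N/2)=2$ for each $l$. Some basis vector therefore satisfies $p\|h(fg^T)\|^2\le2\sum_{l\notin\Lambda}|g_l|^2$. ∎

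For the second lemma, fix $\beta\in J$ and allow constants to depend on $\sigma$.

**Lemma 4.** *There are $\xi\ge1$ and a function $\Phi$, comparable to the Euclidean norm and with $\Phi(e_3)=1$, such that for each $t\ge1$,*
$$Z_{t,0}=1,\qquad Z_{t,j}=\xi^j\Phi(A_{t+j-1}\cdots A_te_3)$$
*is a martingale in $j$. For all $s\ge1$ it satisfies*
$$Z_{t,j+1}\le CZ_{t,j},\qquad\mathbb E\sqrt{Z_{t,j}}\le e^{-cj},\qquad\mathbb E\sum_{j\ge0}\min(Z_{t,j}^2,s^2)\le Cs.\tag{7}$$

*Proof.* Identify even, positively 1-homogeneous functions with functions on the circle of directions. The map $\Phi\mapsto\mathbb E\Phi(A_1\,\cdot)$ is then an integral operator with a continuous, strictly positive kernel. By Jentzsch's theorem [11], such an operator has a continuous, strictly positive eigenfunction with a positive eigenvalue. Call these $\Phi$ and $1/\xi$. Since $\|A_1\|\le1$, we have $\xi\ge1$.

The ratio $Q_v=\xi\Phi(A_1v)/\Phi(v)$ has mean one and lies in $[1/C,C]$. This gives the martingale property and the first bound.

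If $Q_v$ were almost surely constant for some $v$, then $\Phi$ would be the Euclidean norm, because the rotation angle has full support. The eigenvalue equation would then force $\beta=1$. By compactness, therefore, $\operatorname{Var}Q_v\ge c$ and $\mathbb E\sqrt{Q_v}\le e^{-c}$ uniformly in $v$. This gives the second bound.

For the third, drop the index $t$ and put $\omega_j=Z_j/(s+Z_j)$. We have
$$\log(s+Z_{j+1})-\log(s+Z_j)=\log\big(1+\omega_j(Z_{j+1}/Z_j-1)\big).$$
Since $\log(1+u)\le u-cu^2$ for $-1<u\le C$, the conditional mean of this increment is at most $-c\omega_j^2$. Summing gives
$$c\,\mathbb E\sum_j\omega_j^2\le\log(s+1)-\log s\le1/s .$$
It remains to note that $\min(Z_j^2,s^2)\le4s^2\omega_j^2$. ∎

### Proof of Theorem 1(a)

Apply Lemma 1 with $k=K$ and $j=\lfloor aK\rfloor$, and let $g=B\mu$. Identity (4) gives $\sum_lu_l^2\le(1-\beta^2)^{-1}$, which controls the frames $l\le j$. Inequality (5) controls the others. Hence
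$$\mathbb E\|g\|^2\le C\big(1+L\gamma^j+Le^{-2aK}\big)\le C\big(1+Le^{-c\sigma^2K}\big).$$
Also $|g_1|\ge|\sin\alpha_1|-Ce^{-aK}$. By (6) and the assumption $K\ge C_1\sigma^{-2}$, this is at least $c\eta\sigma$ with probability at least $1-\eta/2$.

Given $h$, normalize the longer of the real and imaginary parts of a row of $H_1$. This produces a real unit vector $f$ with $\|H_1f\|^2\ge1/2$. Test $h$ on $X=fg^T$ and apply Markov's inequality to $\|g\|^2$. With probability at least $1-\eta$, simultaneously for all $h$,
$$\kappa_+(h)\ge\frac{p|g_1|^2}{2\|g\|^2}\ge\frac{c\,\eta^3\sigma^2p}{1+Le^{-c\sigma^2K}} .$$
This is at least 2 when $C_1$ is large enough. ∎

### Proof of Theorem 2(i)

Here constants may depend on $\mathcal M,\sigma,\eta$. Put $n=\lfloor c_3K\rfloor$, where $c_3\le\min(a,1)$ is small enough that $n\xi^{2n}e^{-2aK}\to0$ as $K\to\infty$. For large $K$, Lemma 1 supplies chords $g^{(0)},\dots,g^{(n-1)}$ with
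$$\sum_{j<n}\xi^{2j}\|g^{(j)}-\mathrm iw_{\cdot,j}\|^2\le L.\tag{8}$$
For recorded $l$ and $0\le j<n$, put $W_{l,j}=\xi^{2j}w_{l,j}^2$. Let $W$ be the sum of all these terms. We show that most of $W$ comes from at most $p/4$ frames.

*Step 1: terms with $j<l$.* These satisfy $W_{l,j}\le CZ_{l-j,j+1}^2$, and $l-j$ takes at most $L+n\le2L$ values. By (7) and Markov's inequality there is $C_*$ such that, for each fixed $s\ge1$, with probability at least $1-\eta/4$,
$$\sum_{j<l}\min(W_{l,j},s^2)\le C_*Ls.$$
Take $s=\max(1,8C_*L/p)$. Let $\Lambda_1$ consist of the frames in which one of these terms exceeds $s^2$. Then $|\Lambda_1|\le C_*L/s\le p/8$, and the terms with $j<l$ and $l\notin\Lambda_1$ sum to at most $C_*Ls$.

*Step 2: terms with $j\ge l$.* In frame $l$ these sum to $u_l^2\sum_{l\le j<n}\xi^{2j}$, and the second factor is nonincreasing in $l$. Let $T=\lfloor p/8\rfloor$, and let $\Lambda_2$ consist of the recorded frames with $l\le l_0+T$. Condition on $v_{l_0}$. By (5), Markov's inequality and (6), with probability at least $1-\eta/2$,
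$$\sum_{l>l_0+T}u_l^2\le C\gamma^T\|v_{l_0}\|^2\qquad\text{and}\qquad u_{l_0+1}^2\ge c\|v_{l_0}\|^2 .$$
The terms with $j\ge l$ and $l\notin\Lambda_2$ then sum to at most $C\gamma^TW$.

*Step 3: a lower bound for $W$.* Let $S=\Gamma s$, where $\Gamma\ge2$ will be chosen later. Constants below do not depend on $\Gamma$. Extend the angle sequence indefinitely and perform consecutive trials, the first starting at $l_0+1$.

A trial starting at $t$ follows $Z_{t,j}$ until the first $j=\tau$ at which $Z_{t,j}\notin(1/2,S)$ or $j=n-1$. It then uses one more pulse, and the next trial starts at $t+\tau+1$. The trial *succeeds* if
$$Z_{t,\tau}\ge S\qquad\text{and}\qquad|w_{t+\tau,\tau}|\ge\tfrac12\|A_{t+\tau}\cdots A_te_3\|.$$
Each success within the recorded frames contributes a distinct term $W_{t+\tau,\tau}\ge cS^2$.

The trials are independent and identically distributed. By (7), $\mathbb P(Z_{t,j}>1/2)\le\sqrt2e^{-cj}$, so their mean length is at most $C$. Optional stopping gives
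$$1\le\tfrac12+CS\,\mathbb P(Z_{t,\tau}\ge S)+\sqrt2\,Se^{-c(n-1)} .$$
Since $S\le C\Gamma e^{c_2K}$, the last term is at most $1/4$ if $c_2$ is small and $K$ is large. The extra pulse meets the second requirement with conditional probability at least $c$, because the density of the angle modulo $\pi$ is bounded below. A trial therefore succeeds with probability at least $c/S$.

By Wald's identity, $k$ successes take at most $CkS$ pulses on average. Take $k=\lfloor\eta L/(4CS)\rfloor$. This is at least one for large $K_0$ and $p_0$, because $L/S\ge\min(K,p/(8C_*))/\Gamma$. By Markov's inequality, with probability at least $1-\eta/4$ there are $k$ successes within the recorded frames. In that case
$$W\ge c\,\Gamma Ls .$$

*Step 4: conclusion.* Put $\Lambda=\Lambda_1\cup\Lambda_2$. With probability at least $1-\eta$, the preceding steps and (8) give, for large $\Gamma$,
$$\sum_{j<n}\xi^{2j}\sum_{l\notin\Lambda}|g^{(j)}_l|^2\le C(\Gamma^{-1}+\gamma^T)W,\qquad\sum_{j<n}\xi^{2j}\|g^{(j)}\|^2\ge W/2-L\ge W/4 .$$
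Choose first $\Gamma$, and then $p_0$ and $K_0$, so that the ratio of these sums is at most $\epsilon/2$. Some nonzero $g^{(j)}$ then satisfies the hypothesis of Lemma 3. ∎

### Proof of Theorem 2(ii)

By (i) we may assume $5\le p\le p_0$. Choose $\epsilon'\in(0,1/6)$ with $36p_0\epsilon'^2\le\epsilon$. We construct a space of chords of dimension $9T/20$ that is concentrated on the first $T$ frames, for a suitable constant $T$.

*Step 1: an isometry.* Write $u_l(\beta)=\sum_bu_{l,b}\beta^b$, which is a polynomial in $\beta$. By (5), almost surely $v_l(\beta)\to0$ for all rational $\beta\in J$. Summing (4) gives
$$\sum_{l\ge1}u_l(\beta)u_l(\beta')=\frac1{1-\beta\beta'}=\langle\psi_\beta,\psi_{\beta'}\rangle,\qquad\psi_\beta=(\beta^b)_{b\ge0},$$
for rational $\beta,\beta'\in J$. By the identity theorem, these $\psi_\beta$ span a dense subspace of $\ell_2$. Hence $\psi_\beta\mapsto u(\beta)$ extends to an isometry $U:\ell_2\to\ell_2$. By continuity, its matrix is $(u_{l,b})$.

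*Step 2: concentration of its first columns.* For complex $\beta$, each pulse multiplies the vector $(\mathbb E|v_l^{(2)}|^2,\mathbb E|v_l^{(3)}|^2)^T$ by
$$\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix}\begin{pmatrix}|\beta|^2&0\\0&1\end{pmatrix}.$$
Consider the Markov chain on $\{2,3\}$ that starts at 3 and switches state with probability $q$. Averaging over $\arg\beta$ and comparing powers of $|\beta|$ shows that $\mathbb Eu_{l,b}^2$ is the probability that the $(b+1)$th visit to state 2 occurs at time $l$.

Let $T$ be a multiple of 20 and put $d=9T/20$. Then
$$\mathbb E\sum_{b<d}\sum_{l>T}u_{l,b}^2\le d\;\mathbb P(\text{fewer than $d$ visits by time }T).$$
The chain is irreducible with stationary law $(1/2,1/2)$, so the probability on the right decays exponentially in $T$. Fix $T$ so large that the double sum is at most $\epsilon'^2$ with probability at least $1-\eta/2$.

*Step 3: realization by mixtures.* Choose rational $\beta_1,\dots,\beta_m\in J$ such that each of the first $d$ unit vectors of $\ell_2$ is within $\epsilon'/\sqrt d$ of a real combination of the $\psi_{\beta_i}$. These points and coefficients do not depend on $K$ or on the flip angles.

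For each $\beta_i$, apply Lemma 1 with $k=\lfloor K/m\rfloor$ and $j=\lfloor ak\rfloor$. For $l\le j$ we have $w_{l,j}=-u_l$. For $l>j$, both $w_{l,j}$ and $u_l$ have mean square at most $\gamma^j$. The resulting chord therefore differs from $-\mathrm iu(\beta_i)$ on the recorded frames by a vector whose mean squared norm is at most $CL(e^{-2ak}+\gamma^j)$. Since $L\le p_0e^{c_2K}$, this tends to zero as $K\to\infty$, provided $c_2$ is small enough.

At most $K$ tissues have been used in total, and we may assume $L\ge K_0\ge T$. With probability at least $1-\eta$ we thus obtain a linear map $F:\mathbb R^d\to\mathbb R^L$ that is within $2\epsilon'$, in operator norm, of the first $L$ rows and $d$ columns of $U$. Every $\mathrm iF\psi$ is a chord, and
$$\|F\psi\|\ge(1-3\epsilon')\|\psi\|,\qquad\|(F\psi)_{l>T}\|\le3\epsilon'\|\psi\|.$$

*Step 4: counting dimensions.* The matrices $X$ with rows in $\mathrm iF(\mathbb R^d)$ form a real space of dimension $9NT/20$. Requiring the first $T$ frames of $h(X)$ to vanish imposes at most $2MT\le2NT/5$ real conditions. So there is a nonzero solution, and it satisfies
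$$p\|h(X)\|^2\le p_0\Big(\frac{3\epsilon'}{1-3\epsilon'}\Big)^2\|X\|^2\le\epsilon\|X\|^2 .\qquad∎$$

## Appendix C. Proofs of the upper bounds

Constants again depend only on $\mathcal M$. Define the moment array of $\mu$ by
$$\hat\mu(t_1,t_2,t_3)=\int z^{1/2}(1-x)\,x^{t_1}\bar z^{t_2}z^{t_3}\,d\mu,\qquad t_1,t_2,t_3\ge0 .$$
On resonance we keep only $t_2=0$. Let $\hat\mu_j$ be the part of total degree $j$. Arrays carry the $\ell_2$ norm, and a dot denotes their bilinear pairing. We represent the initial inversion by setting $\alpha_0=\pi$ and $\alpha_l=0$ for $l<0$.

**Lemma 5.** *(a) For any flip angles,*
$$B_l\mu=\sum_{j\ge0}P_{l,j}\cdot\hat\mu_j,$$
*where $P_{l,j}$ depends only on $\alpha_{l-j},\dots,\alpha_l$ and $\|P_{l,j}\|\le\sqrt2$.*

*(b) If $\mu$ has at most $2K$ atoms, then $\|\hat\mu_j\|\le e^{CK-cj}\|\hat\mu\|$.*

*Proof.* (a) Iterating (1) gives
$$m_l=(1-x)\sum_{j\ge0}R(\alpha_l)\,G\,R(\alpha_{l-1})\cdots G\,R(\alpha_{l-j})e_3 .$$
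In the coordinates $(m^{(1)}\pm\mathrm im^{(2)})/\sqrt2$ and $m^{(3)}$, the rotations are unitary and $G=\operatorname{diag}(z,\bar z,x)$. The $j$th summand is thus a homogeneous vector polynomial of degree $j$ in these three variables, or in two variables on resonance. It has norm one when the variables are replaced by arbitrary unimodular numbers. Parseval's identity on the torus gives the bound.

(b) The array $\hat\mu$ lies in the span of at most $2K$ geometric arrays. On this span, the backward shift $\mathsf S$ in any one coordinate is a contraction whose eigenvalues have modulus at most $r$.

We use a standard estimate for powers of non-normal matrices. In Schur form, $\mathsf S$ is a diagonal matrix of norm at most $r$ plus a strictly triangular matrix of norm at most 2. Any product containing $2K$ strictly triangular factors vanishes. Therefore
$$\|\mathsf S^n\|\le\sum_{i<2K}\binom ni2^ir^{n-i}\le\Big(\frac4{1-r}\Big)^{2K}\Big(\frac{1+r}2\Big)^n .$$
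Every index of degree $j$ has a coordinate at least $j/3$. Applying the estimate to each shift with $n=\lceil j/3\rceil$ proves (b). ∎

Put $\tau_n=\sum_{j\ge n}e^{CK-cj}$, with the constants of Lemma 5(b). For a matrix $X$ whose rows are chords $B\mu^{(i)}$, each with at most $2K$ atoms, put $\mathsf N^2=\sum_i\|\hat\mu^{(i)}\|^2$.

**Lemma 6.** *Let $Y_{i,l}=\sum_{j\ge n}P'_{l,j}\cdot\hat\mu^{(i)}_j$, where $\|P'_{l,j}\|\le3$. If an EPI operator $h$ uses each shift at most $2L/p$ times, then $\|Y\|$ and $\sqrt p\,\|h(Y)\|$ are both at most $5\tau_n\sqrt L\,\mathsf N$.*

*Proof.* Let $\chi^{(\omega)}$ be the spatial DFT of the arrays $\hat\mu^{(i)}$. Parseval and Lemma 5(b) give
$$\sum_\omega\|\chi_j^{(\omega)}\|^2\le e^{2(CK-cj)}\mathsf N^2 .$$
Each frequency is read at most $2L/p$ times. The degree $j$ term therefore contributes at most $3\sqrt{2L}\,e^{CK-cj}\mathsf N$ to either norm. Sum over $j\ge n$. ∎

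Let $B^\infty$ be the stationary response, given by the series in Lemma 5(a) with a two-sided sequence of independent Gaussian angles.

**Lemma 7.** *On resonance, if $\mu$ has at most $2K$ atoms, then*
$$\mathbb E|B^\infty_l\mu|^2\ge\varrho^2\|\hat\mu\|^2,\qquad\text{where }\varrho=c\,\sigma^3e^{-C\sigma^2K}\le1 .$$

*Proof.* Put $\bar c=\mathbb E\cos\alpha_1$ and $q'=\operatorname{Var}\cos\alpha_1=(1-e^{-\sigma^2})^2/2$. In the stationary state $\mathbb Em^{(2)}=0$, and the mean longitudinal component just before a pulse is $\varphi=(1-x)/(1-\bar cx)$.

For a real measure $\nu$, let $V_2(\nu)$ and $V_3(\nu)$ be the variances of $\int m^{(2)}d\nu$ and $\int m^{(3)}d\nu$. One step of (1) gives
$$V_2(\nu)=(1-q)V_2(y\nu)+qV_3(x\nu)+q\Big(\int\varphi\,d\nu\Big)^2,$$
$$V_3(\nu)=qV_2(y\nu)+(1-q)V_3(x\nu)+q'\Big(\int\varphi\,d\nu\Big)^2 .$$
Discard the term $qV_2(y\nu)$ in the second equation and iterate both. This yields
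$$V_2(\nu)\ge qq'\sum_{t_1,t_3\ge0}(1-q)^{t_1+t_3}\Big(\int x^{t_1}y^{t_3}\varphi\,d\nu\Big)^2 .$$
For $\nu=\sqrt y\,\mu$, the left side is $\mathbb E|B_l^\infty\mu|^2$, and the integrals are the moments of $\mu'=\mu/(1-\bar cx)$.

By Lemma 5(b), degrees up to $CK$ carry at least half of $\|\hat\mu'\|^2$. Also $\|\hat\mu\|\le2\|\hat\mu'\|$, because multiplication by $x$ shifts the array. The claim now follows from $qq'\ge c\sigma^6$ and $1-q\ge e^{-2\sigma^2}$. ∎

### Proof of Theorem 1(b)

Put $\varepsilon=\delta\varrho/100$, and choose $n\le C(K+\log(1/\varepsilon))$ with $\tau_n\le\varepsilon$. Let $b_l$ be the vector formed by $P_{l,0},\dots,P_{l,n-1}$. It has at most $n^2$ entries, each of modulus at most $\sqrt2$. For $l\ge n$, the matrix $\Sigma=\mathbb E\,\bar b_lb_l^T$ does not depend on $l$. For each shift $s$ set
$$\Sigma_s=\frac pL\sum_{l:\,\zeta_l=s}\bar b_lb_l^T .$$

The frames $l<n$ contribute at most $4pn/L$ to any entry of $\Sigma_s-\Sigma$. Split the other frames into residue classes modulo $n$. Within each class, a given entry of $p\mathbf 1_{\zeta_l=s}\bar b_lb_l^T$ forms an independent sequence, bounded by $2p$ and with variance at most $4p$.

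Apply Bernstein's inequality with tolerance $\varepsilon^2/(2n^2)$, and take a union bound over classes, entries and shifts. Apply it also to the number of uses of each shift. We find that if
$$L\ge C\varepsilon^{-4}n^5p\log(2pn/\eta),\tag{9}$$
then with probability at least $1-\eta$, every shift $s$ is used at most $2L/p$ times and satisfies $\|\Sigma_s-\Sigma\|\le\varepsilon^2$. The hypothesis of the theorem implies (9).

Assume this event. Let the rows of $X$ be chords, and let $X'$ be the part of $X$ coming from degrees below $n$. With arrays truncated to those degrees, put $Q^2=\sum_i\hat\mu^{(i)*}\Sigma\hat\mu^{(i)}$. Lemmas 5 and 7 give $Q\ge(\varrho-\sqrt2\varepsilon)\mathsf N$.

If $s(\omega)$ is the shift that reads frequency $\omega$, then
$$\frac pL\|h(X')\|^2=\sum_\omega\chi^{(\omega)*}\Sigma_{s(\omega)}\chi^{(\omega)} .$$
By Parseval, this is within $\varepsilon^2\mathsf N^2$ of $Q^2$. The same is true of $\|X'\|^2/L$, whose matrix is the average of the $\Sigma_s$.

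Lemma 6 now shows that $\sqrt{p/L}\,\|h(X)\|$ and $\|X\|/\sqrt L$ are both within $6\varepsilon\mathsf N\le\delta Q/10$ of $Q$. This implies the RIP with constant $\delta$. ∎

### Proof of Theorem 3

Call the response to a shot *ideal* if the shot starts from the equilibrium $e_3$. This corresponds to setting all earlier angles to zero.

In an ideal shot, the longitudinal component before the $\pi/2$ rotation is $1-2x^{t_1}$. The final $\pi$ rotation conjugates the transverse component. Up to a fixed sign, the ideal readout at time $t_1+t_2+t_3$ is therefore
$$\mathrm iz^{1/2}(1-2x^{t_1})\,\bar z^{t_2}z^{t_3},\qquad0\le t_3<n .$$
Subtracting the values for consecutive $t_1$ and integrating against $\mu$ gives $\pm2\mathrm i\hat\mu(t_1,t_2,t_3)$. Each readout occurs in at most two such differences. Hence, if $B^\circ$ lists every ideal shot once and $\tau_n\le1/2$,
$$\|B^\circ\mu\|\ge(1-\tau_n)\|\hat\mu\|\ge\tfrac12\|\hat\mu\|.\tag{10}$$

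Let $X^\circ$ be obtained from $X$ by replacing each shot's response by the ideal one. The $p$ repetitions of a shot read every frequency exactly once at each time $t$. Consequently
$$p\|h(X^\circ)\|^2=\|X^\circ\|^2\ge p\,\mathsf N^2/4 .$$

The actual and ideal responses have the same terms of degree below $n$. For $t\ge0$, this is because the last $n$ flip angles agree. For $t<0$, those angles are all multiples of $\pi$, so the terms vanish in both cases. Lemma 6 therefore applies to $Y=X-X^\circ$.

It follows that $\|X\|$ and $\sqrt p\,\|h(X)\|$ both equal $\|X^\circ\|$ up to a relative error of at most $10\tau_n\sqrt{L/p}$. Since $L/p\le16n^3$, this error is at most $\delta/10$ when $C_2$ is large enough. This proves the RIP.

Applying the same estimate to a matrix with one nonzero row, and using (10), gives $\|B\mu\|\ge c\sqrt p\,\|\hat\mu\|$. For any other flip angles, Lemma 5 and Cauchy–Schwarz give
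$$|\widetilde B_l\mu|\le\sqrt2\,(\sqrt n+\tau_n)\|\hat\mu\|\le C\sqrt{nL/p}\;L^{-1/2}\|B\mu\| .$$
Since $nL/p=O(K^{D+1})$, this is (2). ∎
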